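# ON THE DIMENSION OF GLOBALLY CONVERGENT RECURSIVE ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Fabian (1978) obtained efficient recursive estimates either from global conditions on the model or from an auxiliary consistent estimate. We ask how many state variables can replace both. We consider Robbins–Monro procedures with a continuously differentiable update that depends on time only through a scalar gain. They must have a stable root for every parameter value and be consistent from every start. For regular families on $k$ cells with parameter space $R^m$, the number of variables needed in the worst case is $r$ or $r+1$, where $r$ is the least integer with $r\ge m$ and $r(r+3)/2\ge k$. For fixed $m$ this is asymptotically $(2k)^{1/2}$, and $m$ further variables give asymptotic efficiency. If false roots are excluded, as they are by Fabian's global conditions, the number is exactly $k-1$. On an infinite sample space there is a one-parameter family in which maximum likelihood is consistent and no such procedure exists in any finite dimension.

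## 1. Introduction

The setting throughout is the following.

**1.1. Assumption.** Let $\nu$ be a probability measure on a measurable space $X$. For $\theta\in\Theta=R^m$, let $Q_\theta$ have a positive bounded density $f_\theta$ with respect to $\nu$. Under $P_\theta$, the observations $Y,Y_1,Y_2,\dots$ are independent with distribution $Q_\theta$.

**1.2. Remarks.** Sakrison (1965) estimated $\theta$ by applying stochastic approximation to the Kullback–Leibler information. Such a recursion may settle at a wrong local minimum. Nevel'son and Has'minskij (1972) excluded this by a global condition. Fabian (1978) gave an alternative global condition and asked whether any is necessary. He showed that local conditions suffice when an auxiliary consistent estimate guides the recursion.

That estimate has to be computed too. It is natural to try to produce it by stochastic approximation, so that the whole method is one Robbins–Monro procedure with an enlarged state. Whitney's embedding theorem suggests that $2m+1$ sample moments might be enough for this purpose.

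We shall see that no function of $m$ bounds the required dimension. For a finite sample space we determine the worst case to within one variable.

**1.3. Notation, conventions.** A prime denotes transposition, a dot denotes differentiation, and $\mathbf 1$ is an identity matrix. Inequalities between symmetric matrices refer to their quadratic forms. We write $L_\theta=\log f_\theta$ and $\mathscr F_n=\sigma(Y_1,\dots,Y_{n-1})$, and $I(\theta)$ is the Fisher information.

A *procedure of dimension* $d$ is a recursion in $R^d$,

$$x_{n+1}=x_n+a_nh(x_n,Y_n),\tag{1}$$

together with the estimate $g(x_n)$. The gains $a_n$ are positive constants with $\sum a_n=\infty$ and $\sum a_n^2<\infty$. The function $h(x,y)$ is measurable in $y$ and continuously differentiable in $x$. The supremum of $|h|+\|\dot h\|$ over any ball of values of $x$ is in $L_2(\nu)$; this is automatic for finite $X$. A *start* is a nonrandom choice of an initial time $n_0$ and an initial state $x_{n_0}$.

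For a bounded measurable function $f$, put

$$D_f(x)=\int h(x,y)f(y)\,d\nu(y),\qquad D_\theta=D_{f_\theta}.\tag{2}$$

The function $g:R^d\to R^m$ is Borel, and continuous at every root of every $D_\theta$. A root $x$ of $D_f$ is *nonsingular* if $\dot D_f(x)$ is nonsingular, and *stable* if all eigenvalues of $\dot D_f(x)$ have negative real parts. A root $x$ of $D_\theta$ is *false* if $g(x)\ne\theta$.

For a family *on $k$ cells*, $X=\{1,\dots,k\}$ with $k\ge3$, $\nu$ is uniform, and $N=k-1$. Let $Z(y)\in R^N$ be the vector of indicators of the first $N$ cells. Put $Z_n=Z(Y_n)$ and $p(\theta)=E_\theta Z(Y)$. The family is *regular* if $p$ is infinitely differentiable, $\dot p$ has rank $m$ everywhere, and $p$ is one-to-one with a continuous inverse on its range. Maximum likelihood is then consistent and asymptotically efficient (Birch, 1964).

Finally, for $1\le m\le N$, put

$$r=\min\{d:\ d\ge m,\ d(d+3)/2\ge k\}.\tag{3}$$

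Note that $r\le N$.

**1.4. Condition.** For every $\theta$, the function $D_\theta$ has a stable root, and $g(x_n)\to\theta$ in $P_\theta$-probability from every start.

**1.5. Condition.** Condition 1.4 holds, and no $D_\theta$ has a false root.

**1.6. Remark.** Fabian's recursion with a gain matrix $A(x)$ depending on the state has the form (1.3.1), with $h=-Aq$ in his notation. A stable root is the counterpart of his local Assumption 2.2. The hypotheses of his Theorems 4.7 and 4.8 each force the root to be unique. Condition 1.5 is therefore what an extension of those theorems to an enlarged state would deliver.

Later work gives further sufficient conditions for convergence, using global assumptions, truncations or a pilot estimate; see Sharia (2008), Sharia and Zhong (2016) and Nguyen (2026). Multiple roots of estimating equations are surveyed by Small, Wang and Yang (2000).

The closest dimension bounds known to us concern identification. Sontag (2002) showed that $2m+1$ experiments identify $m$ parameters of an analytic system. Frongillo and Kash (2021) bound the number of equations identifying a functional by the codimension of its level sets. Lemma 2.3(ii) begins with the same linear algebra. These results do not decide whether a recursion converges, since a recursion may escape from a false root.

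The count in Lemma 2.3(i) resembles that of Barvinok (1995) and Pataki (1998). Their count leads to a square-root threshold for the rank in factorized semidefinite programming (see Waldspurger and Waters, 2020). We know of no earlier threshold of this kind for recursive estimation.

**1.7. Remark.** Our results are as follows.

(i) Every regular family on $k$ cells has a procedure of dimension $r+1$ satisfying Condition 1.4, and an asymptotically efficient one of dimension $r+m+1$. Some regular family has no procedure of dimension less than $r$ satisfying Condition 1.4.

(ii) Under Condition 1.5, dimension $k-1$ always suffices and is necessary for some regular family. In the worst case, nothing is saved in comparison with storing all relative frequencies.

(iii) On $X=[0,1]$ there is a smooth one-parameter family, with positive information and consistent maximum likelihood estimates, for which Condition 1.4 fails in every dimension.

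For example, with one parameter and 1000 cells, the worst case requires 999 variables if false roots are forbidden, and 44 or 45 if they are allowed. The lower bounds do not assume efficiency. They do use the noncompactness of $\Theta$ (see Remark 5.3), which is also the setting of Fabian's Section 4.

Section 2 contains two lemmas on roots. Section 3 constructs the family used for the lower bounds, and Section 4 constructs the procedures. Section 5 completes the proofs of (i)–(iii) and discusses their scope.

## 2. Two lemmas

**2.1. Remark.** The first lemma is a uniform version of the familiar fact that a stable root attracts with positive probability (cf. Benaïm, 1999). The second shows that a procedure of small dimension has the same stable root along an entire ray of functions $f$.

**2.2. Lemma.** *Let $f^*$ be bounded and let $x^*$ be a stable root of $D_{f^*}$. There are a neighborhood $V$ of $x^*$, a number $\eta>0$ and an integer $n_1$ with the following property. If $\|f_\theta-f^*\|_\infty<\eta$, then $D_\theta$ has a stable root $x_\theta$ such that*

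$$P_\theta\{x_n\to x_\theta\}\ge\tfrac12$$

*from every start in $V$ at a time $n_0\ge n_1$. Moreover, $x_\theta\to x^*$ as $\|f_\theta-f^*\|_\infty\to0$.*

PROOF. By Lyapunov's theorem, there are an inner product on $R^d$ and a number $c>0$ such that $\langle \dot D_{f^*}(x^*)u,u\rangle\le-2c|u|^2$ for all $u$. We use the corresponding norm in this proof. Choose $\varepsilon$ and $\eta$ so that

$$\langle \dot D_f(x)u,u\rangle\le-c|u|^2\quad\text{if }|x-x^*|\le\varepsilon\text{ and }\|f-f^*\|_\infty<\eta.\tag{1}$$

The implicit function theorem gives a root of $D_f$ which tends to $x^*$ as $f\to f^*$. Decrease $\eta$ so that this root is within $\varepsilon/4$ of $x^*$. It is stable by (1).

Let $V$ be the ball of radius $\varepsilon/4$ about $x^*$, and put $U_n=|x_n-x_\theta|^2$. While $|x_n-x^*|\le\varepsilon$, relation (1) gives

$$E_\theta(U_{n+1}\mid\mathscr F_n)\le U_n-2ca_nU_n+Ca_n^2,\tag{2}$$

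with $C$ independent of $\theta$. Initially $U_{n_0}\le\varepsilon^2/4$. At the first exit from the ball of radius $\varepsilon$ we have $U_n\ge9\varepsilon^2/16$. The maximal inequality for nonnegative supermartingales bounds the probability of an exit by

$$\Big(\varepsilon^2/4+C\sum_{n\ge n_1}a_n^2\Big)\Big/\big(9\varepsilon^2/16\big),$$

which is at most $\frac12$ for large $n_1$.

Apply Theorem 1 of Robbins and Siegmund (1971) to (2), stopped at the exit. Almost surely on the event of no exit, $U_n$ converges and $\sum a_nU_n<\infty$. Hence $U_n\to0$ on that event. ∎

**2.3. Lemma.** *Let $x^\circ$ be a root of $D_f$, and let $\mathscr V$ be an $N$-dimensional linear space of bounded functions.*

(i) *If $x^\circ$ is stable and $d(d+3)/2\le N$, there is a nonzero $v\in\mathscr V$ such that $x^\circ$ is a stable root of $D_{f+sv}$ for every $s\ge0$.*

(ii) *If $x^\circ$ is nonsingular and $d<N$, there is a nonzero $v\in\mathscr V$ such that $x^\circ$ is a nonsingular root of $D_{f+sv}$ for all real $s$ with at most $d$ exceptions.*

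PROOF. Put $H=\dot D_f(x^\circ)$ and $H_v=\dot D_v(x^\circ)$.

For (i), choose a positive definite $W$ with $WH+H'W$ negative definite. Require that $D_v(x^\circ)=0$ and that $WH_v+H_v'W$ be a multiple of $\mathbf 1$. The number of homogeneous linear conditions imposed on $v$ is

$$d+\tfrac12d(d+1)-1<N,$$

so there is a nonzero solution. Change its sign, if necessary, to make the multiple nonpositive. For $s\ge0$ we then have $D_{f+sv}(x^\circ)=0$, and

$$W(H+sH_v)+(H+sH_v)'W$$

is negative definite. Thus the root is stable.

For (ii), require only $D_v(x^\circ)=0$. The polynomial $\det(H+sH_v)$ has degree at most $d$ and does not vanish at $s=0$. ∎

## 3. Lower bounds

**3.1. Remark.** To apply Lemma 2.3 we need a family that comes close to every ray issuing from one of its members. To be regular, it must not accumulate at any of its own members. A spiral approaching a closed surface from the inside has both properties.

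**3.2. Example.** Let $k\ge3$ and $m=1$. Choose rationally independent numbers $\omega_1,\dots,\omega_{N-1}$. Let $R_i(t)$ rotate the plane of coordinates $i,i+1$ through the angle $\omega_it$. Put $R(t)=R_{N-1}(t)\cdots R_1(t)$, and let $u(t)$ be its first column. Thus $u(t)$ is the point of the unit sphere $\mathbb S\subset R^N$ with spherical coordinates $\omega_1t,\dots,\omega_{N-1}t$.

By the Kronecker–Weyl theorem, $u$ visits each nonempty open subset of $\mathbb S$ on a set of times of positive lower density. Also, there is a number $\ell$ such that $u$ comes within $\frac18$ of every point of $\mathbb S$ during every interval of length $\ell$. Define

$$\Phi(z)=\operatorname{diag}(2,\tfrac14,\dots,\tfrac14)\,R(N\ell|z|^2)'z.$$

Rotations preserve $|z|$, so $\Phi$ is an analytic diffeomorphism of $R^N$. With $p^\circ=(1/k,\dots,1/k)'$, put

$$\gamma(\theta)=\tanh\theta\cdot u\big((1+\theta^2)^{1/2}\big),\qquad p(\theta)=p^\circ+\varepsilon\Phi^{-1}(\gamma(\theta)).\tag{1}$$

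Here $\varepsilon>0$ is so small that all points $p^\circ+\varepsilon\Phi^{-1}(z)$ with $|z|\le1$ give positive probabilities to all $k$ cells.

The family is analytic and regular. Indeed, the component of $\dot\gamma(\theta)$ along $u((1+\theta^2)^{1/2})$ is $\cosh^{-2}\theta>0$. The norm of $\gamma(\theta)$ determines $|\theta|$ continuously, and $\gamma(-\theta)=-\gamma(\theta)$. Hence $\gamma$ is one-to-one with a continuous inverse.

Put $\Lambda=p^\circ+\varepsilon\Phi^{-1}(\mathbb S)$. We shall use three properties.

(a) *For every neighborhood of a point of $\Lambda$, the set of $\theta\ge0$ with $p(\theta)$ in that neighborhood has positive lower density.* This follows from $\gamma(\theta)-u(\theta)\to0$ as $\theta\to+\infty$.

(b) *Every ray issuing from a point $p(\theta)$ meets $\Lambda$.* The point lies in a bounded open set whose boundary is $\Lambda$.

(c) *Every line through $p(0)=p^\circ$ meets $\Lambda$ in at least $N$ points.* To see this, let $e\in\mathbb S$, $1\le s\le2$ and $t=N\ell s^2$. Then

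$$4(u(t)'e)^2\le|\Phi(se)|^2\le16(u(t)'e)^2+\tfrac14.$$

If $u(t)$ is within $\frac18$ of $e$, then $|\Phi(se)|>1$. If it is within $\frac18$ of a unit vector orthogonal to $e$, then $|\Phi(se)|<1$. So every interval of length $\ell$ in $[N\ell,4N\ell]$ contains a value of $t$ for which $|\Phi(se)|=1$. This proves (c).

In the next two proofs, densities are identified with their vectors of cell probabilities, and $\mathscr V$ is the $N$-dimensional space of functions with $\nu$-integral zero.

**3.3. Theorem.** *Consider the family (3.2.1) and a procedure with $d(d+3)/2<k$. Suppose that $D_{\theta^\circ}$ has a stable root $x^\circ$ for at least one $\theta^\circ$. Then, for all $\theta$ in a subset of $[0,\infty)$ of positive lower density, $D_\theta$ has a stable false root $x_\theta$. Furthermore,*

$$P_\theta\{x_n\to x_\theta\}>0\tag{1}$$

*from every start for which $P_{\theta^\circ}\{x_n\to x^\circ\}>0$, and such starts exist. In particular, no procedure with $d(d+3)/2<k$ satisfies Condition 1.4.*

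PROOF. By Lemma 2.3(i) and property (b), $x^\circ$ is a stable root of $D_{f^*}$ for some $f^*\in\Lambda$. Apply Lemma 2.2 to $f^*$ and $x^\circ$. Since $g$ is continuous at $x^\circ$, we may decrease $\eta$ so that $|g(x_\theta)-g(x^\circ)|\le1$ whenever $\|f_\theta-f^*\|_\infty<\eta$. By (a), these $\theta$ form a set of positive lower density. For all of them exceeding $g(x^\circ)+1$, the root $x_\theta$ is false.

Suppose that $P_{\theta^\circ}\{x_n\to x^\circ\}>0$. Then $P_{\theta^\circ}\{x_n\in V\}>0$ for some $n\ge n_1$. This event depends on finitely many observations, so it also has positive $P_\theta$-probability. The Markov property and Lemma 2.2 give (1). Suitable starts exist by Lemma 2.2 applied to $f_{\theta^\circ}$.

On the event in (1), $g(x_n)\to g(x_\theta)\ne\theta$, which contradicts consistency. ∎

**3.4. Theorem.** *Consider the family (3.2.1) and a procedure with $d<k-1$. If $D_0$ has a nonsingular root, then $D_\theta$ has a false root for all $\theta$ in a subset of $[0,\infty)$ of positive lower density. In particular, no procedure with $d<k-1$ satisfies Condition 1.5.*

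PROOF. Let $x^\circ$ be the nonsingular root. By (c), the line given by Lemma 2.3(ii) meets $\Lambda$ in more than $d$ points. At one of them, say $f^*$, the point $x^\circ$ is a nonsingular root of $D_{f^*}$.

By the implicit function theorem, $D_\theta$ has a root near $x^\circ$ whenever $f_\theta$ is near $f^*$. The function $g$ is bounded near $x^\circ$, so this root is false for large $\theta$. Property (a) completes the proof. ∎

## 4. Approximation in dimension r + 1

**4.1. Remark.** Lemma 2.3(i) indicates how to build a small procedure. At a root, a discrepancy in the distribution can show itself in the value of the mean field. It can also show itself in the symmetric trace-free part of the differential. We use both in full. A nonzero symmetric matrix with trace zero has a positive eigenvalue, so a large discrepancy of the second kind makes the root unstable.

Thus $r$ variables can test all $N$ cell probabilities against a proposed parameter value. One more variable moves from one proposal to the next.

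**4.2. Lemma.** *Let a regular family on $k$ cells and a point $c\in\Theta$ be given. There are affine functions $M$ and $b$ on $R^N$, with values in the symmetric $r\times r$ matrices and in $R^r$, a smooth function $G:R^r\to R^m$, and an open neighborhood $U$ of $c$ with the following properties. Write $M_\theta=M(p(\theta))$ and $b_\theta=b(p(\theta))$.*

(i) *For every $\theta\in\Theta$, if $M_\theta\le0$ and $M_\theta w+b_\theta=0$ for some $|w|\le2$, then $M_\theta\le-\frac34\mathbf 1$ and $G(w)=\theta$.*

(ii) *If $\theta\in U$, then $M_\theta\le-\frac34\mathbf 1$ and $|M_\theta^{-1}b_\theta|\le\frac18$.*

(iii) *For each $\theta$, the $P_\theta$-variance of $e'[M(Z_1)w+b(Z_1)]$ is bounded away from zero over all $w$ and all unit vectors $e$.*

PROOF. Since $r\ge m$, we can choose affine coordinates $(z^{(1)},z^{(2)})\in R^{N-r}\times R^r$ with origin $p(c)$ such that the tangent space of the family at $c$ lies in $\{z^{(1)}=0\}$. Let $(p_1(\theta),p_2(\theta))$ be the coordinates of $p(\theta)$. Then $\dot p_1(c)=0$, and $\dot p_2(c)$ has rank $m$.

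By (1.3.3), $N-r\le r(r+1)/2-1$. Hence there is a linear map $S$ from $R^{N-r}$ to the symmetric $r\times r$ matrices of trace zero with $\|S(v)\|\ge|v|$. For a large constant $C$, put

$$M(z)=CS(z^{(1)})-\mathbf 1,\qquad b(z)=Cz^{(2)}.$$

Assume the hypothesis of (i). The eigenvalues of $CS(p_1(\theta))$ are at most 1 and have sum zero, so they lie in $[1-r,1]$. Therefore $\|M_\theta\|\le r$, $|b_\theta|\le2r$, and

$$|p_1(\theta)|+|p_2(\theta)|\le3r/C.$$

The inverse of $p$ is continuous and $\dot p(c)$ has full rank. So for large $C$ we have $|\theta-c|\le K/C$, with $K$ independent of $C$.

Write $\theta=c+\eta/C$. As $C\to\infty$, the functions $\eta\mapsto M_\theta$ and $\eta\mapsto b_\theta$ converge to $-\mathbf 1$ and $\dot p_2(c)\eta$. The convergence is uniform on $|\eta|\le K+1$, together with first derivatives. Let $A$ be a linear left inverse of $\dot p_2(c)$. Fix $C$ so large that, on $|\eta|<K+1$, we have $M_\theta\le-\frac34\mathbf 1$ and the map

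$$\eta\mapsto-AM_\theta^{-1}b_\theta$$

is a diffeomorphism onto its range. Multiplying its inverse by a cutoff function, we obtain a smooth $F$ on $R^m$ that agrees with the inverse on the image of $|\eta|\le K$. Then $G(w)=c+F(Aw)/C$ satisfies (i).

Assertion (ii) follows by continuity from $M_c=-\mathbf 1$ and $b_c=0$. For (iii), the coefficient of $z^{(2)}$ in $e'[M(z)w+b(z)]$ is $Ce$, and the covariance matrix of $Z_1$ is nonsingular. ∎

**4.3. Lemma.** *Let $\xi_n$ be uniformly bounded martingale differences whose conditional variances are bounded away from zero. Let $n_1>|\lambda|$, let $u_{n_1}$ be bounded and measurable with respect to the past at time $n_1$, and let*

$$u_{n+1}=u_n+n^{-1}(\lambda u_n+b+\xi_n),\qquad n\ge n_1.$$

*Then the following hold almost surely.*

(i) *If $\lambda>0$, then $u_n$ is unbounded.*

(ii) *If $\lambda=0$, then $u_n$ converges when $b=0$ and is unbounded otherwise.*

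(iii) *If $\lambda<0$, then $n^\alpha(u_n+b/\lambda)\to0$ for $0\le\alpha<\min(-\lambda,\frac12)$.*

PROOF. These facts are classical. Assertion (i) is a simple instance of the avoidance of unstable roots (Pemantle, 1990; Brandière and Duflo, 1996). We give the short argument.

Assertion (ii) follows from the convergence of $\sum\xi_n/n$. If $\lambda\ne0$, a translation makes $b=0$. Put

$$\pi_n=\prod_{i=n_1}^{n-1}(1+\lambda/i),\qquad U_n=u_n/\pi_n,\qquad c_n=(n\pi_{n+1})^{-1}.$$

Then $\pi_n$ is of exact order $n^\lambda$, and $U_{n+1}=U_n+c_n\xi_n$.

In case (iii), $\sum n^{\alpha-1}\xi_n$ converges, and $(n^\alpha\pi_{n+1})^{-1}$ eventually increases to infinity. Kronecker's lemma gives the assertion.

In case (i), $U_n$ has a limit $U_\infty$. Put $s_n^2=\sum_{i\ge n}c_i^2$. Given the past at time $n$, the second moment of $U_\infty$ is at least $U_n^2+cs_n^2$, with $c>0$. By Burkholder's inequality, its fourth moment is at most $C(U_n^4+s_n^4)$. The Schwarz inequality then bounds the conditional probability of $\{U_\infty\ne0\}$ below by a positive constant independent of $n$. By Lévy's zero-one law, $U_\infty\ne0$ almost surely. Hence $|u_n|\to\infty$. ∎

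**4.4. Theorem.** *Every regular family on $k$ cells has a procedure of dimension $r+1$ satisfying Condition 1.4, with $a_n=1/n$ and with $h$ and $g$ infinitely differentiable. For every $\theta$ and every start, $P_\theta$-almost surely, $x_n$ converges to a root of $D_\theta$ and*

$$n^\alpha\big(g(x_n)-\theta\big)\to0\qquad\text{for every }\alpha<\tfrac12.\tag{1}$$

PROOF. *Construction.* Call a system $(M,b,G,U)$ from Lemma 4.2 a *test*. Choose countably many tests whose sets $U$ cover $\Theta$. Assign a test $(M_j,b_j,G_j,U_j)$ to each integer $j$ so that every chosen test occurs for infinitely many positive $j$, and so that

$$K_j:=\max_y\big(\|M_j(Z(y))\|+|b_j(Z(y))|\big)\le K_0+|j|.\tag{2}$$

To obtain (2), use one fixed test for $j\le0$, and repeat it whenever the next scheduled test is not yet admissible. Put $\kappa_j=11K_j+3$.

Choose smooth functions as follows.

- $\zeta$ has values in $[0,1]$ and support in $(0,6)$, and equals 1 on $[1,5]$.
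- $\rho$ has values in $[0,1]$ and support in $(6,10)$, and equals 1 on $[7,9]$.
- $\beta$ vanishes outside $(2,4)$, $\beta(3)=2$, $\dot\beta>0$ on $(2,3)$, and $\dot\beta<0$ on $(3,4)$.
- $\chi:R^r\to[0,1]$ equals 1 for $|w|\le1$ and 0 for $|w|\ge2$.

The state is $x=(\tau,w)\in R\times R^r$. If $\tau=10j+\sigma$ with $0\le\sigma<10$, we say that the procedure is in *stage* $j$. In stage $j$, define

$$\begin{aligned}
\tau_{n+1}&=\tau_n+n^{-1}\big[1-\beta(\sigma_n)\chi(w_n)\big],\\
w_{n+1}&=w_n+n^{-1}\big[\zeta(\sigma_n)\big(M_j(Z_n)w_n+b_j(Z_n)\big)-\kappa_j\rho(\sigma_n)w_n\big],\\
g(\tau,w)&=\zeta(\sigma)G_j(w).
\end{aligned}\tag{3}$$

All terms depending on $j$ vanish near the ends of the stage, so $h$ and $g$ are smooth.

Fix $\theta$ and a start. Since $|\tau_{n+1}-\tau_n|\le1/n$, we have $\tau_n=O(\log n)$ uniformly in the observations. By (2), there is a nonrandom time after which $n\ge10$, $\kappa_j/n\le1$ in the current stage, and $\beta>1$ on $[3-1/n,3]$. We consider only such times.

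The variable $\tau$ advances by exactly $1/n$ unless $2<\sigma_n<4$. Hence the stage never decreases. Either $\tau_n\to\infty$, or the procedure eventually remains in one stage with $1\le\sigma_n\le5$.

*Step 1: a bound for $w_n$.* Put $W_n=\max(|w_n|,2)$. In stage $j$,

$$W_{n+1}\le(1+K_j/n)W_n.$$

Let $n^*$ be the first time considered in this stage, and let $n$ be a later time in it. Let $n'$ be the last time in $[n^*,n]$ with $W_{n'}=2$, or $n^*$ if there is none. At every time $i$ strictly between $n'$ and $n$ we have $\chi(w_i)=0$, so $\tau$ advances by $1/i$. Thus $\sum_{i=n'}^{n-1}1/i\le11$, and

$$W_n\le e^{11K_j}W_{n^*}\quad\text{throughout stage }j.\tag{4}$$

If the whole stage is traversed, the gains of the steps with $7\le\sigma_n\le9$ add up to at least 1. Also, $|w_n|$ does not increase while $\sigma_n\ge6$. So on entry to the next stage,

$$|w|\le e^{11K_j-\kappa_j}W_{n^*}\le W_{n^*}/16.$$

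Consequently, if $\tau_n\to\infty$, every sufficiently late stage is entered with $|w|\le\frac18$.

*Step 2: some stage is final.* Choose a test with $\theta\in U$, and let $K$ be its constant in (2). Put $w^*=-M_\theta^{-1}b_\theta$, so that $|w^*|\le\frac18$. Suppose that a stage carrying this test is entered at time $n^*$ with $|w_{n^*}|\le\frac18$.

As long as $|w_n|\le1$, the variable $\sigma_n$ cannot pass 3, because its increment is negative on $[3-1/n,3]$. During this time $\rho(\sigma_n)=0$, and $M_\theta\le0$ gives

$$E_\theta\big(|w_{n+1}-w^*|^2\mid\mathscr F_n\big)\le|w_n-w^*|^2+K^2/n^2.$$

By the maximal inequality, the conditional probability that $|w_n|$ ever exceeds 1 is at most

$$\Big(\tfrac1{16}+K^2\sum_{n\ge n^*}n^{-2}\Big)\Big/\big(\tfrac78\big)^2.$$

This is less than $\frac12$ for large $n^*$. So each sufficiently late entry of this kind is final with conditional probability at least $\frac12$. By Step 1, the event $\{\tau_n\to\infty\}$ requires infinitely many such entries. It therefore has probability zero.

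*Step 3: the final stage gives the right value.* By Step 2 and (4), almost every path belongs to one of the countably many events

$$A=\{\text{the stage is }j,\ 1\le\sigma_n\le5\text{ and }|w_n|\le B\text{ for all }n\ge n_1\},$$

where $j$, $B$ and $n_1>K_j$ are integers. Fix such an event of positive probability, and let $M_\theta,b_\theta$ refer to its test. On $A$,

$$w_{n+1}=w_n+n^{-1}(M_\theta w_n+b_\theta+\xi_n),\qquad
\xi_n=(M_j(Z_n)-M_\theta)w_n+b_j(Z_n)-b_\theta.$$

Let $e$ be a unit eigenvector of $M_\theta$. Until the first violation of the conditions defining $A$, the sequence $e'w_n$ obeys the recursion of Lemma 4.3. Its noise is bounded, and the conditional variances are bounded below by Lemma 4.2(iii). From the first violation on, continue this scalar recursion with independent random signs as noise. The continued sequence satisfies Lemma 4.3 and agrees with $e'w_n$ on $A$, where it is bounded.

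Apply this to an orthonormal basis of eigenvectors. It follows that $M_\theta\le0$ and that, almost surely on $A$, $w_n$ has a limit $w_\infty$ with $M_\theta w_\infty+b_\theta=0$. Also $|w_\infty|\le2$, since otherwise $\chi(w_n)=0$ eventually and the stage would end.

Lemma 4.2(i) now gives $G_j(w_\infty)=\theta$ and $M_\theta\le-\frac34\mathbf 1$. By Lemma 4.3(iii), $n^\alpha(w_n-w_\infty)\to0$ for $\alpha<\frac12$. Since $g(x_n)=G_j(w_n)$ on $A$ for $n\ge n_1$, this proves (1).

On $A$, the functions $1-\chi(w_n)\beta$ converge uniformly to $1-\chi(w_\infty)\beta$, which has at most two zeros. If $\sigma_n$ did not converge, it would cross infinitely often, in both directions and with vanishing steps, a closed interval on which this limit has a strict sign. That is impossible. The limit of $\sigma_n$ is a zero because $\sum1/n=\infty$. Hence $x_n$ converges to a root of $D_\theta$.

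*Step 4: a stable root.* Take a stage $j$ carrying the test of Step 2, and let $\sigma^*\in(2,3)$ satisfy $\beta(\sigma^*)=1$. Then $(10j+\sigma^*,w^*)$ is a root of $D_\theta$. The differential there is block diagonal, with blocks $-\dot\beta(\sigma^*)$ and $M_\theta$. The root is stable. ∎

**4.5. Theorem.** *Every regular family on $k$ cells has a procedure of dimension $r+m+1$ satisfying Condition 1.4 whose estimate $\theta_n$ has the following property. For every $\theta$ and every start, $\theta_n\to\theta$ almost surely and*

$$n^{1/2}(\theta_n-\theta)\to_{\mathscr L}N\big(0,I(\theta)^{-1}\big).$$

PROOF. Following Fabian's idea, use the estimate $t_n$ of Theorem 4.4 as an auxiliary estimate. Put $\psi(t,y)=t+I(t)^{-1}\dot L_t(y)$, and adjoin to (4.4.3) the recursion

$$\theta_{n+1}=\theta_n+n^{-1}\big[\psi(t_n,Y_n)-\theta_n\big].$$

The enlarged update is smooth. Its differential is block triangular with the additional diagonal block $-\mathbf 1$, so a stable root exists for every $\theta$. We have

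$$n\theta_{n+1}=(n_0-1)\theta_{n_0}+\sum_{i=n_0}^n\psi(t_i,Y_i).$$

Expanding $f_\theta$ about $t$ gives $E_\theta\psi(t,Y)=\theta+O(|t-\theta|^2)$ as $t\to\theta$. Put $\Delta_i=\psi(t_i,Y_i)-\psi(\theta,Y_i)$. By (4.4.1) with $\alpha=\frac13$, the conditional mean and the conditional second moment of $\Delta_i$ are both $o(i^{-2/3})$ almost surely.

The sum of the conditional means is thus $o(n^{1/2})$. The centered terms, divided by $i^{1/2}$, have summable conditional variances. By martingale convergence and Kronecker's lemma, their sum is $o(n^{1/2})$ as well. Therefore, almost surely,

$$\theta_{n+1}-\theta=n^{-1}\sum_{i=n_0}^nI(\theta)^{-1}\dot L_\theta(Y_i)+o(n^{-1/2}).$$

The strong law and the central limit theorem complete the proof. ∎

## 5. Consequences and comparisons

**5.1. Theorem.** *Let $k\ge3$ and $1\le m\le k-1$. Consider the least $d$ such that every regular $m$-parameter family on $k$ cells has a procedure of dimension at most $d$ satisfying a given condition. For Condition 1.4 this number is $r$ or $r+1$. For Condition 1.5 it is $k-1$.*

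PROOF. The upper bound $r+1$ is Theorem 4.4. For the upper bound $k-1$, take $h(x,y)=Z(y)-x$ and $a_n=1/n$. Let $g$ be a smooth left inverse of $p$ on a tubular neighborhood of its range, and zero elsewhere. The only root of $D_\theta$ is $p(\theta)$, and Condition 1.5 holds.

For the lower bounds, the curve (3.2.1) is an embedded submanifold of the open simplex, with trivial normal bundle. It therefore has a tubular neighborhood in the simplex that is diffeomorphic to $R\times R^{N-1}$, with the curve as the first axis. Restricting to the first $m$ coordinates gives a regular family containing the curve.

A procedure for this family yields one for the curve by taking the first coordinate of $g$. Theorems 3.3 and 3.4 give $d(d+3)/2\ge k$ under Condition 1.4, and $d\ge k-1$ under Condition 1.5.

It remains to show that Condition 1.4 implies $d\ge m$. By the implicit function theorem, a stable root continues to a continuous family of stable roots $x_\theta$ on an open subset of $R^m$. Lemma 2.2 and consistency give $g(x_\theta)=\theta$. Thus $\theta\mapsto x_\theta$ is one-to-one, and invariance of domain gives $d\ge m$. ∎

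**5.2. Theorem.** *There is a family of densities $f_\theta$ on $[0,1]$, $\theta\in R$, with the following properties.*

(i) *The densities lie in $[\frac12,\frac32]$ and are infinitely differentiable in $\theta$. Each derivative is bounded uniformly in $y$ on bounded sets of $\theta$, and $I(\theta)>0$.*

(ii) *Every sequence of estimates maximizing the log-likelihood to within $o(n)$ is strongly consistent.*

(iii) *No procedure, of any finite dimension, satisfies Condition 1.4.*

PROOF. Let $\varphi_0,\varphi_1,\dots$ be distinct nonconstant Rademacher functions. Choose smooth functions $s\ge2$ and $u_1,u_2,\dots$ on $R$ with $\sum u_i^2=1$ and with $u_i(\theta)=0$ for $i>s(\theta)$. Require the following: for each integer $j\ge2$ and each $e$ in a countable dense subset of the unit sphere of $R^j$, the pair $(s,u)$ equals $(j,e)$ at arbitrarily large $\theta$.

Such a path is obtained by visiting the targets in turn, each infinitely often. Between two targets, first raise $s$ if necessary, then move $u$ along a great circle, and then lower $s$ if necessary. Join the pieces with all derivatives zero.

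With $\varrho(\theta)=1/(1+\exp(-\theta))$, define

$$f_\theta=1+\frac1{2s(\theta)}\Big[\varphi_0+\varrho(\theta)\sum_{i\ge1}2^{-i}u_i(\theta)\varphi_i\Big].$$

The sum is finite on bounded sets of $\theta$. If $c_i$ denotes the coefficient of $\varphi_i$ in $f_\theta$, then

$$s=\frac1{2c_0},\qquad \varrho=\frac1{c_0}\Big(\sum_{i\ge1}4^ic_i^2\Big)^{1/2}.\tag{1}$$

Since $\dot\varrho>0$, the derivatives of the $c_i$ cannot all vanish. This gives $I(\theta)>0$, and the rest of (i) is immediate.

Suppose that $f_{\theta_n}\to f_\theta$ in $L_1$. Then all coefficients converge. In particular $s(\theta_n)$ is bounded, so only finitely many coefficients are involved, and (1) gives $\theta_n\to\theta$. Also, $|c_i|\le2^{-i}$, so the functions $\log f_\theta$ form a totally bounded set in the supremum norm. The strong law therefore holds uniformly over this set. Along the estimates in (ii), the Kullback–Leibler information tends to zero almost surely, and hence so does the $L_1$ distance. This proves (ii).

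Suppose that a procedure of dimension $d$ satisfies Condition 1.4. Choose an integer $j\ge d(d+3)/2$ and a point $\theta^\circ$ with $s(\theta^\circ)=j$. Let $x^\circ$ be a stable root of $D_{\theta^\circ}$. The density $f_{\theta^\circ}$ lies in the relative interior of the ellipsoid

$$\Big\{1+\frac1{2j}\Big[\varphi_0+\sum_{i=1}^j2^{-i}e_i\varphi_i\Big]:\ |e|\le1\Big\}.$$

Apply Lemma 2.3(i) to the span of $\varphi_1,\dots,\varphi_j$. It shows that $x^\circ$ is a stable root of $D_{f^*}$ for some $f^*$ on the boundary of this ellipsoid.

By construction, $f^*$ is a uniform limit of densities $f_\theta$ with $\theta\to+\infty$. Lemma 2.2 gives, for these $\theta$, roots $x_\theta\to x^\circ$ that attract the procedure with positive probability from suitable starts. Since $g(x_\theta)\to g(x^\circ)$, these roots are eventually false. This contradicts consistency. ∎

**5.3. Remark.** *Compact parameter sets.* Suppose that consistency is required only on a compact subset of $\Theta$ in a regular family. By Whitney's projection argument (cf. Sontag, 2002), a generic linear image of $p(\theta)$ in $R^{2m+1}$ determines $\theta$ continuously there. The corresponding sample moments form a procedure of dimension $2m+1$.

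The lower bound still restricts what can be done on compact sets. Consider the family (3.2.1) and fix $d$ with $d(d+3)/2<k$. Take a collection of pairs $(h,g)$, each with $g$ continuous and with a stable root for $\theta=0$. Suppose that the collection is compact for locally uniform convergence of $h$, $\dot h$ and $g$.

By Theorem 3.3, each member has a stable false root at some $\theta$, and such a root survives small perturbations of $(h,g)$. By compactness, there is a finite set of parameter values on which no member is consistent from every start. Procedures of small dimension that work on $[-T,T]$ must therefore leave every such collection as $T\to\infty$.

**5.4. Remark.** *Scope.* Fabian's Theorem 5.7 applies to the family (3.2.1), with an auxiliary estimate computed from the relative frequencies. Theorems 3.3 and 3.4 bound the cost of bringing such an estimate inside the stochastic approximation. Theorem 5.2 shows that this cannot always be done under Condition 1.4.

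The lower bounds allow any continuously differentiable gain matrix depending on the state. They make no assertion about updates that depend on $n$ other than through $a_n$, about gain matrices that use the whole past, or about procedures with no stable root. We have not determined which of $r$ and $r+1$ is the exact value in Theorem 5.1, or how many of the $m$ additional variables in Theorem 4.5 are necessary.
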